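# Joint Choice of the Truncation Index and the Tikhonov Parameter: Sharp Limits for the Predictive Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filtered truncated singular value solution depends on a truncation index and on a Tikhonov parameter. Renaut, Helmstetter and Vatankhah choose both by means of the unbiased predictive risk estimator (UPRE). We determine, for every matrix, how closely any method can approach the predictive risk $R^*$ of the best pair. The noise is Gaussian and white with known variance, and risks are measured in units of that variance. For every sufficiently large $n$ not exceeding the rank, each rule that returns one pair has excess risk at least $\sqrt n/20$ at some solution with $R^*\le n$. A corrected UPRE matches this, with excess risk $O(\sqrt{1+R^*})$. For unrestricted estimators we find the exact leading term. The least worst-case excess risk is $(4+o(1))\log\log G$ as $G\to\infty$, uniformly over all spectra, where $G$ is an explicit function of the singular values and is at most the rank. It is attained by a penalized average of filtered solutions. For the standard mild and moderate decay rates $G\le3$, and the excess risk of this average is bounded by an absolute constant.

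**Keywords:** inverse problems, Tikhonov regularization, truncated singular value decomposition, predictive risk, minimax regret.

## 1. Introduction

We study the recovery of $\mathbf x$ from $\mathbf b=A\mathbf x+\boldsymbol\eta$, where $\boldsymbol\eta\sim\mathcal N(0,\sigma^2I)$ and $\sigma$ is known. Let $A$ have rank $r\ge1$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and singular vectors $\mathbf u_i,\mathbf v_i$. Tikhonov regularization of the $k$-term truncated singular value decomposition (TSVD) gives

$$
\mathbf x_{k,\alpha}=\sum_{i=1}^k\frac{\sigma_i^2}{\sigma_i^2+\alpha^2}\,\frac{s_i}{\sigma_i}\,\mathbf v_i,\qquad s_i=\mathbf u_i^T\mathbf b .
$$

Renaut, Helmstetter and Vatankhah [15] minimize the UPRE [14] over $\alpha$ for increasing $k$, and stop once the minimizer has settled. Their aim is an optimal pair $(k,\alpha)$. We ask how well that aim can be met by any method. Put

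$$
R^*(\mathbf x)=\sigma^{-2}\min_{0\le k\le r,\ 0\le\alpha\le\infty}E\|A\mathbf x_{k,\alpha}-A\mathbf x\|^2 .
$$

The *regret* of an estimator $\hat{\mathbf x}$ and the *minimax regret* of $A$ are

$$
\operatorname{Reg}(\hat{\mathbf x},\mathbf x)=\sigma^{-2}E\|A\hat{\mathbf x}-A\mathbf x\|^2-R^*(\mathbf x),\qquad
\mathcal R(A)=\inf_{\hat{\mathbf x}}\sup_{\mathbf x}\operatorname{Reg}(\hat{\mathbf x},\mathbf x).
$$

A *pair rule* is an estimator $\mathbf x_{\hat k,\hat\alpha}$ in which $\hat k$ and $\hat\alpha$ are measurable functions of the data. The algorithm of [15] is a pair rule, whatever its tolerance, window and step size. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

For one parameter the theory is well developed, because the filters are totally ordered. Kneip [10] bounded the regret of the UPRE over an ordered family by $C\sqrt{1+R^*}$, with $R^*$ the best risk in that family. Consequences for the reconstruction error are given in [12], and limitations in [13]. Exponential weighting reduces the regret to a logarithm [5]. Bellec and Yang [3], building on $Q$-aggregation [6, 2], reduced it to a constant. With two parameters the ordering is lost. The closest published result known to us is [3, Theorem 4.1] on unions of ordered families, which gives regret $C(1+\log r)$ for any finite grid of pairs. That selection can be worse than averaging by a term of order $\sqrt r$ was shown for two projections by Gerchinovitz [9]; see [2, Section 3]. The benefit of combining truncation with Tikhonov filtering, for parameters fixed in advance, is studied in [1].

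*Overview of main contributions.* Theorem 3.1 settles the order of the regret for pair rules. For every spectrum and all $n_0\le n\le r$, with $n_0$ absolute, each pair rule has regret at least $\sqrt n/20$ somewhere on $\{R^*\le n\}$. Adding the square root of the degrees of freedom to the UPRE gives regret at most $C\sqrt{1+R^*}$. Without a correction this extension of Kneip's inequality is false.

Theorem 3.2 gives the exact leading term of $\mathcal R(A)$. For $0\le m<r$ let

$$
W_m=\sum_{i>m}\frac{\sigma_i^4}{\sigma_{m+1}^4},\qquad
\Gamma_m=\Big(\sum_{i\le m}\frac{\sigma_{m+1}^2}{\sigma_i^2}\Big)^{-1},\qquad
G=\max_{0\le m<r}\min\{W_m,\Gamma_m\},
$$

where $\Gamma_0=\infty$. Then $1\le G\le r$. With $L=\log\log\max\{G,e^{e^2}\}$ we prove

$$
\max\big\{c,\ 4L-C\sqrt{L\log L}\big\}\le\mathcal R(A)\le4L+C\sqrt L\log L. \tag{1}
$$

The upper bound uses a $Q$-aggregate with a new penalty on the strongly damped components. No decay rate, Picard condition or uniqueness of a minimizer is assumed. All results concern the predictive risk, which is the quantity that the UPRE estimates.

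Section 2 fixes notation and gives examples. The theorems are proved in Section 3 and applied to the standard decay rates in Section 4. Section 5 concludes.

## 2. Motivating Results

### 2.1. The Risk and Its Unbiased Estimator

Write $\lambda_i=\sigma_i^2$, $t=\alpha^2$, $\gamma_i(t)=\lambda_i/(\lambda_i+t)$ and $\phi_i=1-\gamma_i$. The scaled coefficients $y_i=s_i/\sigma$ satisfy $y=\theta+\xi$, where $\xi\sim\mathcal N(0,I_r)$ and $\theta$ ranges over $\mathbb R^r$. The remaining components of $\mathbf b$ are independent noise.

Products and powers of vectors are taken componentwise. The pair $(k,t)$ defines the *filter* $h=h(k,t)$ with entries $h_i=\gamma_i(t)1_{\{i\le k\}}$. We regard a filter as carrying its parameters, and put $\operatorname{tr}h=\sum_ih_i$. Its loss, risk and UPRE are

$$
\operatorname{loss}(h)=\|hy-\theta\|^2,\qquad R(h)=\|(1-h)\theta\|^2+\|h\|^2,\qquad U(h)=\|(1-h)y\|^2+2\operatorname{tr}h .
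$$

Thus $\sigma^2U(h)=U_k(\alpha)+\sum_{k<i\le r}s_i^2$, with $U_k$ the function used in [15]. The last sum is needed when different $k$ are compared. Expanding the squares gives, for every vector $h$,

$$
\operatorname{loss}(h)=U(h)+2\sum_ih_i(\xi_iy_i-1)+\|\xi\|^2-2\langle\xi,y\rangle, \tag{2}
$$

$$
U(h)=R(h)+\sum_i(h_i^2-2h_i)(\xi_i^2-1)+2\sum_i(1-h_i)^2\theta_i\xi_i+\|\xi\|^2. \tag{3}
$$

Let $h^*=h(k^*,t^*)$ minimize $R$, so that $R(h^*)=R^*\le r$. If $h^*=0$ we take $k^*=0$ and $t^*=1$. For $k\ge1$ the risk has negative $t$-derivative at $t=0$. Hence $0<t^*<\infty$ in all cases.

### 2.2. Degree of Ill-Posedness

The number $W_m$ measures the width of a plateau in the spectrum that begins at index $m+1$, and $\Gamma_m$ measures the gap in front of it.

**Proposition 2.1.** *If $\sigma_i=i^{-\tau}$ with $\tau\ge0$, then $W_0\le G\le\max\{3,W_0\}$. If $\sigma_i=\tau^{1-i}$ with $\tau>1$, then $G=(1-\tau^{-4r})/(1-\tau^{-4})$.*

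*Proof.* Always $G\ge W_0$. In the first case let $m\ge1$. If $2\tau\le m$, then $\Gamma_m\le(1+1/m)^{2\tau}\le e$. Otherwise comparison with an integral gives $W_m\le1+(m+1)/(4\tau-1)\le3$. In the second case $W_m\le W_0$ for all $m$. ∎

### 2.3. The Effect of the Second Parameter

Take $A=I_r$, and let $\theta$ consist of $n$ ones followed by zeros. The best TSVD risk is $n$ and the best Tikhonov risk is $nr/(n+r)$, whereas $R^*=n/2$. The best pair is therefore a more demanding benchmark than either one-parameter optimum.

It is also harder to find. Keep $A=I_r$, let $\theta=0$, and put $Q_k=\sum_{i\le k}\xi_i^2$. For fixed $k$, the function $U$ is minimized by the filter value $(1-k/Q_k)_+$, and at that filter $U(0)-U(h)=\operatorname{loss}(h)$. The joint minimizer of $U$ thus has loss

$$
\max_{1\le k\le r}\frac{(Q_k-k)_+^2}{Q_k}.
$$

By the law of the iterated logarithm and monotone convergence, its expectation tends to infinity with $r$, although $R^*=0$. Kneip's inequality therefore fails for the jointly minimized UPRE.

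## 3. Theoretical Results

### 3.1. Probabilistic Tools

For a vector $f\ge0$ and $\zeta>0$, each of the inequalities

$$
-2\|f\|\sqrt\zeta\le\sum_if_i(\xi_i^2-1)\le2\|f\|\sqrt\zeta+2\|f\|_\infty\zeta \tag{4}
$$

fails with probability at most $e^{-\zeta}$ [11, Lemma 1]. Let $\|Z\|_\psi=\inf\{K>0:Ee^{|Z|/K}\le2\}$. This norm dominates each $L^p$ norm up to a factor depending on $p$. From (4) and the Gaussian tail bound, for arbitrary vectors $f$ and $g$,

$$
\Big\|\sum_i[f_i(\xi_i^2-1)+g_i\xi_i]\Big\|_\psi\le C(\|f\|+\|g\|). \tag{5}
$$

For a semimetric $d$, let $N(S,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $S$. We use the following case of the chaining bound [16, Theorem 2.2.4]. Let $Z$ be a separable process on $S$ with $\|Z(h)-Z(h')\|_\psi\le d(h,h')$. Suppose that $N(S,\varepsilon)\le e^H\varepsilon^{-8}$ for $0<\varepsilon\le1$, with $H\ge1$. Then, for every $\eta>0$,

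$$
\Big\|\sup_{d(h,h')\le\eta}|Z(h)-Z(h')|\Big\|_\psi\le C\eta\big(H+(\log(1/\eta))_+\big). \tag{6}
$$

A *chain* is a set of vectors that is totally ordered componentwise. In any weighted Euclidean seminorm, a chain $S$ of diameter $\Delta$ satisfies

$$
N(S,\varepsilon)\le1+\Delta^2/\varepsilon^2. \tag{7}
$$

Indeed, let $f^0$ be the componentwise infimum of $S$. For $f\le f'$ in $S$ we have $\|f'-f\|^2\le\|f'-f^0\|^2-\|f-f^0\|^2$, so it suffices to divide the range of $\|f-f^0\|^2$ into intervals of length $\varepsilon^2$. This argument is from [3, Lemma 5.2].

### 3.2. Rules That Return One Pair

A rule can observe part of its own loss and profit from it. The prior in the following proof is spread widely enough to outweigh that advantage.

**Proposition 3.1.** *There is an absolute $n_0$ such that, for $n_0\le n\le r$, every pair rule has regret at least $\sqrt n/20$ at some $\mathbf x$ with $R^*(\mathbf x)\le n$.*

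*Proof.* Let $\theta_1=M$ and $\theta_n=\sqrt n+u$ with $u\sim\mathcal N(0,3)$, and let all other $\theta_i$ vanish. The pairs $(1,0)$ and $(n,0)$ show that $R^*\le\min\{1+\theta_n^2,n\}$. Hence

$$
ER^*\le n+4-\sqrt{12n/(2\pi)}.
$$

Put $Q=\sum_{i=2}^{n-1}\xi_i^2=\sum_{i=2}^{n-1}y_i^2$. A filter with $k<n$ has loss at least $\theta_n^2\ge n+2\sqrt n\,u$. A filter with $k\ge n$ has loss at least

$$
I_M=\inf_t\Big\{(\gamma_1\xi_1-\phi_1M)^2+\sum_{i=2}^{n-1}\gamma_i^2\xi_i^2\Big\}.
$$

For fixed $\xi$, the first square stays bounded as $M\to\infty$ only if $t\to0$. Thus $(Q-I_M)_+\to0$, and by dominated convergence we may fix $M$ with $E(Q-I_M)_+\le1$.

The posterior mean $\hat u=\frac34(y_n-\sqrt n)$ has law $\mathcal N(0,9/4)$ and is independent of $Q$. Conditioning on the data shows that the mean loss of any pair rule is at least

$$
E\min\{n+2\sqrt n\,\hat u,\,Q\}-1=n-1-E(n+2\sqrt n\,\hat u-Q)_+ .
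$$

The variables $(n+2\sqrt n\,\hat u-Q)/\sqrt n$ are bounded in $L^2$ and converge in law to $\mathcal N(0,11)$. The mean regret is therefore at least

$$
\Big(\frac{\sqrt{12}-\sqrt{11}}{\sqrt{2\pi}}-o(1)\Big)\sqrt n,
$$

where $o(1)$ depends only on $n$. The constant exceeds $0.058$. ∎

**Proposition 3.2.** *The best filter satisfies $\operatorname{tr}h^*\le8R^*$.*

*Proof.* Comparison with $h(n,t^*)$ gives $\sum_{n<i\le k^*}h_i^*(h_i^*-2\theta_i^2)\le0$ for all $n<k^*$. Let $j=\#\{i:h_i^*\ge1/2\}$. The weights $1/h_i^*$ are positive and nondecreasing for $i\le k^*$, so summation by parts yields

$$
\sum_{j<i\le k^*}h_i^*\le2\sum_{j<i\le k^*}\theta_i^2\le8\|(1-h^*)\theta\|^2 .
$$

Also $\sum_{i\le j}h_i^*\le2\|h^*\|^2$. ∎

**Proposition 3.3.** *Fix $\theta$ and $\rho\ge1$. Put $X(h)=1+R(h)/\rho^2$ and $T(h)=1+\operatorname{tr}h/\rho^2$. There is a random variable $\Xi\ge1$ with $E\Xi^5\le C$ such that, for all filters and $p\in\{1,2\}$,*

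$$
\Big|\sum_ih_i^p(\xi_i^2-1)\Big|+\Big|\sum_i(1-h_i)^p\theta_i\xi_i\Big|\le\Xi\rho\,X(h)^{3/5}T(h)^{1/10}.
$$

*Proof.* For integers $a,b\ge0$ consider the class of filters with $X\le2^a$ and $T\le2^b$. Let $M_{ab}$ be the supremum of the left side over this class and over $p$, and let it be zero if the class is empty.

The vector $h^p$ is nonincreasing. With $S_n=\sum_{i\le n}(\xi_i^2-1)$ and $n(z)=\#\{i:h_i^p>z\}$, the first sum equals $\int_0^1S_{n(z)}\,dz$. On the class,

$$
\sqrt{n(z)}\le\rho\min\{2^{a/2}z^{-1},\,2^{b/2}z^{-1/2}\}\le\rho\,2^{a/2+b/16}z^{-15/16}.
$$

By (5) and the inequalities of Doob and Minkowski, the supremum of the first term has $L^5$ norm at most $C\rho\,2^{a/2+b/16}$.

For the second term write $(1-h_i)^p=\phi_i^p+(1-\phi_i^p)1_{\{i>k\}}$. The vectors $\phi^p$, together with $0$, form a chain on which $\|\phi^p\theta\|\le2^{a/2}\rho$. After rescaling, (6) and (7) bound their contribution in $L^5$ by $C2^{a/2}\rho$. Let $k_1$ be the least $k$ in the class. Since $1-\phi_i^p\in[0,1]$ is nonincreasing, summation by parts bounds the other contribution by $2\max_n|\sum_{k_1<i\le n}\theta_i\xi_i|$. Its $L^5$ norm is at most $C2^{a/2}\rho$, because $\sum_{i>k_1}\theta_i^2\le2^a\rho^2$.

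Thus $\|M_{ab}\|_{L^5}\le C\rho\,2^{a/2+b/16}$, and we may take $\Xi=1+2\rho^{-1}\sum_{a,b}2^{-3a/5-b/10}M_{ab}$. ∎

**Theorem 3.1.** *The following hold for every matrix of rank $r\ge1$.*

1. *For $n_0\le n\le r$, every pair rule has regret at least $\sqrt n/20$ somewhere on $\{R^*\le n\}$.*
2. *A minimizer of $U(h)+\sqrt{\operatorname{tr}h}$ over all filters has regret at most $C\sqrt{1+R^*(\mathbf x)}$ for every $\mathbf x$.*
3. *A minimizer of $U(h)$ over all filters has regret at most $C\sqrt r$ for every $\mathbf x$.*

*Proof.* Part 1 is Proposition 3.1. Let $\hat h$ minimize $U+\epsilon\sqrt{\operatorname{tr}h}$ with $\epsilon\in\{0,1\}$. Apply Proposition 3.3 with $\rho^2=1+R^*$ if $\epsilon=1$, and with $\rho^2=1+r$ if $\epsilon=0$. Then $X(h^*)\le2$, and $T(h^*)\le9$ by Proposition 3.2. Write $X$ and $T$ for the values at $\hat h$.

The minimizing property and (3) give

$$
R(\hat h)\le R^*+\sqrt{8R^*}+C\Xi\rho X^{3/5}T^{1/10}.
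$$

Hence $X\le C\Xi X^{3/5}T^{1/10}$, that is, $X^{3/5}\le C\Xi^{3/2}T^{3/20}$. Now (2) gives

$$
\operatorname{loss}(\hat h)-\operatorname{loss}(h^*)\le C\rho\,\Xi^{5/2}T^{1/4}-\epsilon\rho\,(T^{1/2}-1).
$$

If $\epsilon=0$, then $T\le2$. If $\epsilon=1$, we maximize over $T$. In both cases the right side is at most $C\rho\,\Xi^5$, whose expectation is at most $C\rho$. ∎

**Remark 3.1.** Adding a term to an unbiased risk estimate in order to absorb its fluctuations is a familiar device; see [4]. The correction in part 2 has the same form for every spectrum and contains no tuning constant.

### 3.3. A Lower Bound for All Estimators

We hide a weak signal in one of nearly $\log G$ blocks of geometrically growing size. Hiding a signal just below the detection level is the classical source of sharp logarithmic constants [7]. Geometric blocks also produce the iterated logarithm in isotonic regression [8].

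**Proposition 3.4.** *The lower bound in (1) holds.*

*Proof.* Draw a label $j$ uniformly from a finite set. Given $j$, let the $\theta_i\sim\mathcal N(0,\omega_i)$ be independent, with variances depending on $j$, and put $g_i=\omega_i/(1+\omega_i)$. Given $j$, the Bayes risk is $\sum g_i$, and a filter $h$ has mean risk $\sum g_i+\sum(1+\omega_i)(h_i-g_i)^2$. By orthogonality of conditional expectations, for any filters $h^{(j)}$,

$$
\mathcal R(A)\ge E\big\|E(\theta\mid y,j)-E(\theta\mid y)\big\|^2-\max_j\sum_i(1+\omega_i)(h_i^{(j)}-g_i)^2. \tag{8}
$$

First take two labels, with $\omega_1=0$ or $1$ and all other variances zero. In both cases $g$ is a filter, and (8) gives $\mathcal R(A)\ge c$. It remains to treat large $L$.

*The prior.* Choose $m$ with $W_m\ge G$ and $\Gamma_m\ge G$, and scale so that $\lambda_{m+1}=1$. Put

$$
S_k=\sum_{m<i\le k}\lambda_i^2,\qquad J=\Big\lfloor\frac{e^L}{2\log L}\Big\rfloor,\qquad\mu=4L-12\sqrt{L\log L}.
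$$

For $0\le j\le J$ let $k_j$ be the least $k$ with $S_k\ge\sqrt G\,L^j$. It exists because $\sqrt G\,L^J\le G\le S_r$, and $S_{k_j}\le\sqrt G\,L^j+1$. For $1\le j\le J$ set

$$
I_j=(k_{j-1},k_j],\qquad B_j=S_{k_j}-S_{k_{j-1}}\ge\tfrac12\sqrt G\,L^j,\qquad t_j=\sqrt{B_j/\mu}\le G .
$$

Under label $j$, let $\omega_i=\lambda_i/G$ for $i\le m$, let $\omega_i=\lambda_i/t_j$ on $I_j$, and let $\omega_i=0$ elsewhere. Then $\sum_{I_j}\omega_i^2=\mu$ and $\max_{I_j}\omega_i\le3G^{-1/4}$.

Take $h^{(j)}=h(k_j,t_j)$. It agrees with $g$ beyond $k_{j-1}$. In the last sum of (8), the indices $i\le m$ contribute at most $\sum_{i\le m}\phi_i(G)\le G/\Gamma_m\le1$. The indices $m<i\le k_{j-1}$ contribute at most $S_{k_{j-1}}/t_j^2\le16$.

*The label cannot be identified.* Let $\mathcal L_j$ be the likelihood ratio of label $j$ against pure noise on $I_j$. The posterior probability of $j$ is $\pi_j=\mathcal L_j/\sum_l\mathcal L_l$. Write $P_j$ and $E_j$ for probability and expectation given $j$. Under $P_j$, with independent standard normal $z_i$,

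$$
\log\mathcal L_j=\tfrac12\sum_{I_j}[\omega_iz_i^2-\log(1+\omega_i)]\le\frac\mu4+\tfrac12\sum_{I_j}\omega_i(z_i^2-1).
$$

Put $K=J/L$, so that $\log K\ge L-2\log L$. By (4) with $\zeta=\log L$, except with probability $1/L$ we have

$$
\log\mathcal L_j\le L-\sqrt{L\log L}+1\le\log K .
$$

Under $P_j$ the variables $\mathcal L_l1_{\{\mathcal L_l\le K\}}$, $l\ne j$, are independent. Their means are $P_l(\mathcal L_l\le K)\ge1-1/L$, and their variances are at most $K$. By Chebyshev's inequality their sum is less than $J/4$ with probability at most $16K/J=16/L$. Thus $P_j(\pi_j>4/L)\le17/L$, and $E_j\pi_j^2\le18/L$.

*Conclusion.* Let $F_j=\sum_{I_j}g_i^2y_i^2$. Then $\mu-1\le E_jF_j\le\mu$ and $E_jF_j^2\le3\mu^2$. Given $j$, the block $I_j$ contributes to the first term of (8) the amount

$$
E_j(1-\pi_j)^2F_j\ge\mu-1-2(E_j\pi_j^2)^{1/2}(E_jF_j^2)^{1/2}\ge\mu-C\sqrt L .
$$

Hence $\mathcal R(A)\ge\mu-C\sqrt L-17$. ∎

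### 3.4. The Filters Around the Best Pair

For the upper bound we replace $L$ by $\max\{L,L_0\}$, where $L_0$ is a sufficiently large absolute constant. This only changes $C$ in (1). Put

$$
D=L^2,\qquad\beta=L^{-1/2}\log L,\qquad\kappa=4(1+\beta)\sqrt L. \tag{9}
$$

Fix $\theta$. Let $w_i=1+\theta_i^2$, $\|f\|_w^2=\sum w_if_i^2$ and $d(h,h')=\|h-h'\|_w$. Write $\delta=h-h^*$ and $d(h)=\|\delta\|_w$. In this subsection all filters have $0<t<\infty$, and $B(\rho)$ is the set of those with $d(h)\le\rho$. A filter is *near* if $1/D\le t/t^*\le D$, and *far* otherwise.

The next result uses the optimality of $h^*$. It is what makes the later bounds independent of $\theta$.

**Proposition 3.5.** *Every far filter satisfies*

$$
\Phi(h):=\sum_i\big[h_i^2(1-h_i)+\theta_i^2h_i(1-h_i)^2\big]\le41\,d(h)^2 .
$$

*Proof.* Let $\Lambda=\|h^*(1-h^*)\|_w$ and $d=d(h)$. Fix $k=k^*$ and let a dot denote differentiation in $\log t$. Since $\dot\phi_i=\gamma_i\phi_i$,

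$$
\dot R=2\sum_{i\le k^*}(\theta_i^2\phi_i^2\gamma_i-\gamma_i^2\phi_i),\qquad
\ddot R+\dot R=\sum_{i\le k^*}(6w_i\gamma_i^2\phi_i^2-4\gamma_i^2\phi_i).
$$

At $t^*$ we have $\dot R=0$ and $\ddot R\ge0$. Therefore $\Phi(h^*)=2\sum_{i\le k^*}\gamma_i^2\phi_i\le3\Lambda^2$.

We now omit indices and write $\delta=\delta_+-\delta_-$. From

$$
0\le R(h)-R(h^*)=d^2+2\sum\delta\,[h^*-\theta^2(1-h^*)]
$$

we obtain

$$
\Sigma:=\sum[\delta_+\theta^2(1-h^*)+\delta_-h^*]\le\frac{d^2}2+\sum[\delta_+h^*+\delta_-\theta^2(1-h^*)].
$$

Because $\delta_+\le1-h^*$ and $\delta_-\le h^*$,

$$
\delta_+h^*\le\delta_+h^*(1-h^*)+h^{*2}(1-h^*),\qquad
\delta_-(1-h^*)\le\delta_-h^*(1-h^*)+h^*(1-h^*)^2 .
$$

The Cauchy–Schwarz inequality gives $\Sigma\le d^2/2+d\Lambda+\Phi(h^*)$.

Where $\delta\ge0$,

$$
h^2(1-h)\le2h^{*2}(1-h^*)+2\delta^2,\qquad h(1-h)^2\le h^*(1-h^*)^2+\delta_+(1-h^*).
$$

Where $\delta<0$,

$$
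h^2(1-h)\le h^{*2}(1-h^*)+\delta_-h^*,\qquad h(1-h)^2\le2h^*(1-h^*)^2+2\delta^2 .
$$

Consequently $\Phi(h)\le2\Phi(h^*)+2d^2+\Sigma\le9\Lambda^2+d\Lambda+\frac52d^2$.

Finally, $t\notin[t^*/2,2t^*]$ implies $|\gamma_i(t)-\gamma_i(t^*)|\ge\frac12\gamma_i(t^*)\phi_i(t^*)$. For $i>k$ we have $|\delta_i|=h_i^*$. Thus $\Lambda\le2d$, and the claim follows. ∎

For $h=h(k,t)$ let $j=\#\{i:h_i\ge1/2\}$. Split $h$ into its *head* $h^\circ=h(j,t)$ and its *tail* $a=h-h^\circ$. If $j<k$, put $q=t/\lambda_{j+1}>1$.

**Proposition 3.6.** *A far filter satisfies $d(h^\circ)\le11\,d(h)$. If also $j<k$, then*

$$
\|a\|_\infty\le\frac1q,\qquad\|a\|^2\le\frac{W_j}{q^2},\qquad\|\theta a\|^2\le\frac{164\,d(h)^2}q,\qquad\frac q{\Gamma_j}\le328\,d(h)^2. \tag{10}
$$

*For $\rho\ge1$, the index $j$ takes at most $C\rho^2$ values on the far filters in $B(\rho)$.*

*Proof.* Since $a_i<1/2$, we have $\|a\|_w^2\le2\Phi(h)\le82\,d(h)^2$, which gives the first claim. The first two bounds in (10) follow from $a_i\le\lambda_i/t$. The third follows from $a_i^2\le4q^{-1}a_i(1-a_i)^2$. For the fourth,

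$$
\frac q{\Gamma_j}=\sum_{i\le j}\frac{1-h_i}{h_i}\le8\sum_{i\le j}h_i^2(1-h_i)\le8\Phi(h).
$$

Lastly, $\|h-1_{\{i\le j\}}\|^2\le2\Phi(h)$. Two far filters in $B(\rho)$ therefore satisfy $|j-j'|^{1/2}\le(2+2\sqrt{82})\rho$. ∎

Call a filter *exceptional* if it is far, lies in $B(D)$, and has $j<k$ and $\log q>D$. Let $\mathcal S$ consist of all other filters in $B(D)$, together with the heads of the exceptional filters. Then $h^*\in\mathcal S\subset B(11D)$.

**Proposition 3.7.** *For $0<\varepsilon\le1\le\rho$,*

$$
N(B(\rho),\varepsilon)\le Ce^L(\rho/\varepsilon)^8,\qquad N(\mathcal S,\varepsilon)\le C(D/\varepsilon)^8 .
$$

*Proof.* Call $S\subset B(\rho)$ a *strip* of length $\Delta\ge1$ if its values of $\log t$ lie in an interval of that length. We first show that

$$
N(S,\varepsilon)\le C\Delta(\rho/\varepsilon)^5. \tag{11}
$$

Let $k_1$ be the least $k$ in $S$, and write $h=h(k_1,t)+f$. The vectors $h(k_1,t)$ form a chain of diameter at most $2\rho$. One of the remainders $f$ is zero, so all of them have $\|f\|_w\le2\rho$. In $f$, round $\log t$ upwards to a grid of mesh $\varepsilon/\rho$. This decreases each entry by a fraction at most $\varepsilon/\rho$, and so moves $f$ by at most $2\varepsilon$. For each of the at most $2+\Delta\rho/\varepsilon$ grid points, the rounded remainders form a chain of diameter at most $2\rho$. Applying (7) to both parts, and rescaling $\varepsilon$, proves (11).

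The near filters in $B(\rho)$ form a strip of length $2\log D$. Put $q_0=328G\rho^2/\varepsilon^2$. The far filters with $j<k$ and $q\le q_0$ lie in $C\rho^2$ strips of length $\log q_0\le Ce^L\rho/\varepsilon$.

If $q>q_0$, then (10) gives $\Gamma_j>G$. Hence $W_j\le G$ by the definition of $G$, and

$$
\|a\|_w^2\le G/q^2+164\rho^2/q\le\varepsilon^2 .
$$

These filters, and the far filters with $j=k$, are within $\varepsilon$ of their heads. The heads lie in $C\rho^2$ chains in $B(11\rho)$. Now (7) and (11) give the first bound, after rescaling $\varepsilon$.

The set $\mathcal S$ is covered by $CD^2$ strips of length $D$ in $B(D)$ and $CD^2$ chains in $B(11D)$. This gives the second bound. ∎

### 3.5. An Average That Attains the Lower Bound

Define weights and a penalty by

$$
\chi_i(t)=\min\big\{1,\ D^{-1}(\log(t/\lambda_i))_+\big\},\qquad\operatorname{pen}(h)=\kappa\,\|\chi(t)\,h\,y\| .
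$$

The penalty acts like a soft threshold on the strongly damped components. The weights vary slowly, which limits its departure from convexity. For a probability measure $p$ on $\{0,\dots,r\}\times[0,\infty]$ put $\bar h_p=\int h\,dp$ and

$$
\mathcal Q(p)=(1-\beta)\,U(\bar h_p)+\int[\beta U(h)+\operatorname{pen}(h)]\,dp. \tag{12}
$$

Let $\hat p$ minimize $\mathcal Q$, and put $\bar h=\bar h_{\hat p}$. Our estimator is $\bar{\mathbf x}=\int\mathbf x_{k,\sqrt t}\,d\hat p$. A minimizer exists by compactness. The fitted vector $\bar hy$ is unique by strict convexity, and hence depends continuously on $y$. The criterion of [2, 3] is the case $\beta=1/2$, $\kappa=0$.

Define the centered process

$$
Y(h)=2\sum_i\delta_i(\xi_iy_i-1)-\frac\beta2\sum_i\delta_i^2(y_i^2-w_i),
$$

and, with the supremum taken over filters with $0<t<\infty$,

$$
\Omega=\sup_h\Big\{Y(h)-\frac\beta2d(h)^2-\operatorname{pen}(h)1_{\{h\text{ far}\}}\Big\}.
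$$

**Proposition 3.8.** *For every realization of the noise,*

$$
\operatorname{loss}(\bar h)-\operatorname{loss}(h^*)\le\frac{\kappa^2}{4(1-2\beta)}+\kappa+1+\Omega .
$$

*Proof.* The first step follows [6, 2]. Let $p^*$ be the point mass at $h^*$, and put $\bar\delta=\bar h-h^*$. On the segment from $\hat p$ to $p^*$, the function $\mathcal Q$ is a quadratic with nonnegative initial slope. Thus $\mathcal Q(p^*)\ge\mathcal Q(\hat p)+(1-\beta)\|\bar\delta y\|^2$. Also

$$
\int U\,d\hat p=U(\bar h)+\int\|\delta y\|^2d\hat p-\|\bar\delta y\|^2 .
$$

It follows that

$$
U(\bar h)-U(h^*)\le\operatorname{pen}(h^*)-\int[\beta\|\delta y\|^2+\operatorname{pen}(h)]\,d\hat p-(1-2\beta)\|\bar\delta y\|^2 .
$$

Put $\chi^*=\chi(t^*)$ and $z=\chi^*h^*y/\max\{1,\|\chi^*h^*y\|\}$. Then $\|z\|\le1$, and

$$
\operatorname{pen}(h^*)-\kappa\langle z,\chi^*h^*y\rangle\le\kappa,\qquad
-(1-2\beta)\|\bar\delta y\|^2\le\kappa\langle z,\chi^*\bar\delta y\rangle+\frac{\kappa^2}{4(1-2\beta)} .
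$$

By (2), the difference of the losses is therefore at most

$$
\frac{\kappa^2}{4(1-2\beta)}+\kappa+\sup_h\Big\{2\sum_i\delta_i(\xi_iy_i-1)-\beta\|\delta y\|^2+\kappa\langle z,\chi^*hy\rangle-\operatorname{pen}(h)\Big\}.
$$

By continuity we may restrict the supremum to $0<t<\infty$. It remains to prove

$$
\kappa\langle z,\chi^*hy\rangle-\operatorname{pen}(h)1_{\{h\text{ near}\}}\le\frac\beta2\|\delta y\|^2+1. \tag{13}
$$

Only indices with $i\le\min\{k,k^*\}$ and $\lambda_i<t^*$ contribute to the inner product, and we consider only these.

Let $h$ be near, and put $s=\log(t/t^*)$. Then

$$
|\delta_i|=h_i\frac{|t-t^*|}{\lambda_i+t^*}\ge\tfrac12h_i|e^s-1|,\qquad|\chi_i^*-\chi_i(t)|\le\frac{|s|}D .
$$

Since $|s|\le(1+|s|)\,|e^s-1|$, the left side of (13) is at most

$$
\kappa\langle z,(\chi^*-\chi(t))hy\rangle\le\frac{2\kappa(1+\log D)}D\|\delta y\| .
$$

By (9), this is at most $\frac\beta2\|\delta y\|^2+1$ for $L\ge L_0$.

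Let $h$ be far. We have

$$
h_ih_i^*=\delta_i^2\,\frac{(\lambda_i+t)(\lambda_i+t^*)}{(t-t^*)^2}.
$$

The fraction is at most $16/D$ if $t>Dt^*$, and at most $8(\lambda_i/t^*+1/D)$ if $t<t^*/D$. Moreover $\chi_i^*\lambda_i/t^*\le1/D$. In both cases $\chi_i^{*2}h_ih_i^*\le16\delta_i^2/D$. The left side of (13) is thus at most $16\kappa D^{-1}\|\delta y\|^2\le\frac\beta2\|\delta y\|^2$. ∎

**Proposition 3.9.** $E\Omega\le C\sqrt L\log L$.

*Proof.* We have $Y(h^*)=0$, and (5) gives $\|Y(h)-Y(h')\|_\psi\le C\,d(h,h')$. By (6) and Proposition 3.7, for $\rho\ge1$,

$$
\Big\|\sup_{B(\rho)}|Y|\Big\|_\psi\le C\rho(L+\log\rho),\qquad
\Big\|\sup_{\mathcal S\cap B(\rho)}|Y|\Big\|_\psi\le C\rho\log L. \tag{14}
$$

We also use that $\|Z\|_\psi\le K$ implies $E(Z-b)_+\le2Ke^{-b/K}$ for $b\ge0$.

*Filters outside $B(D)$.* Consider the shells $\rho/2<d(h)\le\rho$ with $\rho=2^nD$, $n\ge1$. On such a shell $\beta d(h)^2/2\ge\beta\rho^2/8$, and $\beta\rho/(L+\log\rho)\ge c\rho^{1/4}$. Hence

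$$
E\sup_{d(h)>D}\Big(Y(h)-\frac\beta2d(h)^2\Big)_+\le C\sum_\rho\rho^2e^{-c\rho^{1/4}}\le C. \tag{15}
$$

*Filters in $\mathcal S$.* Apply the second bound in (14) to $B(\sqrt L)$ and to the shells with $\rho=2^n\sqrt L$. Since $\beta\rho/\log L=2^n$,

$$
E\sup_{\mathcal S}\Big(Y(h)-\frac\beta{242}d(h)^2\Big)_+\le C\sqrt L\log L\,\Big(1+\sum_{n\ge1}2^ne^{-c2^n}\Big)\le C\sqrt L\log L. \tag{16}
$$

*Exceptional filters.* Here $\chi(t)$ equals $0$ on the head and $1$ on the tail, so $\operatorname{pen}(h)=\kappa\|ay\|$. Put $V(h)=Y(h)-Y(h^\circ)-\kappa\|ay\|$. By Proposition 3.6,

$$
Y(h)-\frac\beta2d(h)^2-\operatorname{pen}(h)\le\Big[Y(h^\circ)-\frac\beta{242}d(h^\circ)^2\Big]+V(h).
$$

The bracket is covered by (16). It suffices to show that $E\sup V_+\le C$, where the supremum is over the exceptional filters.

For one such filter, $Y(h)-Y(h^\circ)=\sum_i[f_i(\xi_i^2-1)+g_i\xi_i]$ with

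$$
f_i=a_i(2+\beta h_i^*-\beta a_i/2),\qquad g_i=\theta_ia_i(2+2\beta h_i^*-\beta a_i).
$$

Thus $0\le f_i\le(2+\beta)a_i$ and $\|g\|\le4\|\theta a\|$. By (10), $\|a\|_\infty\le e^{-D}$ and $\|\theta a\|\le13De^{-D/2}$. Take $\zeta=L+\sqrt L$. We apply the upper bound in (4) to $f$, the lower bound to $a^2$, and the Gaussian tail bound to $g$. With probability at least $1-3e^{-\zeta}$,

$$
Y(h)-Y(h^\circ)\le2(2+\beta)\sqrt\zeta\,\|a\|+6\zeta e^{-D}+4\sqrt{2\zeta}\,\|\theta a\|,
$$

$$
\|ay\|\ge\|a\|-2\sqrt\zeta\,e^{-D}-\|\theta a\| .
$$

For $L\ge L_0$ we have $2(2+\beta)\sqrt\zeta\le\kappa$, and so $V(h)\le1$ on this event. This is the step that fixes the constant $4$.

For each of the $CD^2$ values of $j$, choose an $L^{-7}$-net within the exceptional filters having that value. By Proposition 3.7, the nets need at most $Ce^LL^{76}$ points in total. The probability that $V>1$ at some net point is at most $CL^{76}e^{-\sqrt L}$. We always have $V\le2\sup_{B(11D)}|Y|$, and this bound has $L^2$ norm at most $CL^3$ by (14). The Cauchy–Schwarz inequality gives $E\max_{\rm nets}V_+\le C$.

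For fixed $j$, the maps $h\mapsto h^\circ$ and $h\mapsto a$ do not increase $d$. Also, the random variable $\|(a-a')y\|$ has $\psi$-norm at most $C\|a-a'\|_w$. Hence $\|V(h)-V(h')\|_\psi\le C\kappa\,d(h,h')$. By (6), the expected largest oscillation of $V$ over distances at most $L^{-7}$ is at most $C\kappa L^{-6}$. Summation over $j$ gives $CD^2\kappa L^{-6}\le C$.

Thus $E\sup V_+\le C$. Together with (15) and (16), this proves the proposition. ∎

**Theorem 3.2.** *For every nonzero matrix $A$, with $L=\log\log\max\{G,e^{e^2}\}$,*

$$
\max\big\{c,\ 4L-C\sqrt{L\log L}\big\}\le\mathcal R(A)\le\sup_{\mathbf x}\operatorname{Reg}(\bar{\mathbf x},\mathbf x)\le4L+C\sqrt L\log L .
$$

*In particular, the minimax regret is bounded over a family of matrices if and only if $G$ is bounded over that family.*

*Proof.* The lower bound is Proposition 3.4. For the upper bound, take expectations in Proposition 3.8, use Proposition 3.9, and note that

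$$
\frac{\kappa^2}{4(1-2\beta)}=4L\,\frac{(1+\beta)^2}{1-2\beta}\le4L+C\sqrt L\log L .
$$

∎

**Remark 3.2 (Discrete Picard Condition).** Fix $A$ and $\nu>0$. The condition $(\mathbf u_i^TA\mathbf x)^2\le\sigma_i^{2(1+\nu)}$ used in [15] confines $\theta$ to a box that increases to $\mathbb R^r$ as $\sigma\to0$. Restrict the priors of Propositions 3.1 and 3.4 to this box. For each value of the data the first two posterior moments converge, and so does the least posterior loss. By Fatou's lemma and $0\le R^*\le r$, both lower bounds hold under this condition, up to a term that vanishes as $\sigma\to0$. We make no such claim for the stronger Assumption 1 of [15], which prescribes the size of the leading coefficients exactly.

## 4. Practical Application

### 4.1. Algorithm

Both upper bounds are attained by procedures that use only the singular system, the data and $\sigma$.

> **Algorithm 1. Joint parameter estimation.**
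>
> 1. Form $y_i=\mathbf u_i^T\mathbf b/\sigma$ for $i\le r$.
> 2. If one pair is required, minimize $U(h)+\sqrt{\operatorname{tr}h}$ over $(k,t)$ and return $\mathbf x_{k,\sqrt t}$.
> 3. Otherwise compute $G$ and the parameters (9), minimize the convex function (12), and return $\bar{\mathbf x}=\sum_i\bar h_i(s_i/\sigma_i)\mathbf v_i$.

**Remark 4.1 (Partial Decomposition).** Suppose that only $k_{\max}$ singular triplets are available. For estimators in the span of $\mathbf v_1,\dots,\mathbf v_{k_{\max}}$, the omitted components add the same amount to every risk. The theorems then apply with $r=k_{\max}$, the benchmark being the best pair with $k\le k_{\max}$.

**Remark 4.2 (Constants).** The parameters (9) are chosen for the asymptotic analysis. We have not optimized $L_0$, $n_0$ or $C$, and we report no numerical experiments.

### 4.2. Consequences for the Standard Decay Rates

**Corollary 4.1.** *For every spectrum, the least worst-case regret of a pair rule lies between $c\sqrt r$ and $C\sqrt r$. For unrestricted estimators the following hold.*

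| Singular values | Range | $\mathcal R(A)$ |
|---|---|---|
| $i^{-\tau}$ | all $\tau\ge1/2$ and all $r$ | between $c$ and $C$ |
| $i^{-1/4}$ | $r\to\infty$ | $(4+o(1))\log\log\log r$ |
| $i^{-\tau}$ | fixed $0\le\tau<1/4$, $r\to\infty$ | $(4+o(1))\log\log r$ |
| $\tau^{1-i}$ | fixed $\tau>1$ | bounded in $r$ |
| $\tau^{1-i}$ | $\tau\downarrow1$, $r\to\infty$ | $(4+o(1))\log\log\min\{r,1/\log\tau\}$ |

*Proof.* The first claim is Theorem 3.1, together with $\mathcal R(A)\ge c$ when $r<n_0$. The table follows from Theorem 3.2 and Proposition 2.1. In the first three rows $W_0=\sum_{i\le r}i^{-4\tau}$. In the last row, $G$ is within constant factors of $\min\{r,1/\log\tau\}$. ∎

## 5. Conclusions

We have determined how far the joint choice of a truncation index and a Tikhonov parameter can be improved, for the predictive risk under Gaussian white noise of known variance. Any rule that returns one pair has worst-case regret of order at least $\sqrt r$, for every spectrum, and no change of stopping criterion removes this. A square root correction of the UPRE attains the optimal order at every sufficiently large level of the best risk.

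Averaging reduces the worst-case regret to $4\log\log G$ to leading order as $G\to\infty$, and no estimator has a smaller constant. For the mild and moderate decay rates of [15] the regret of the average is bounded independently of the problem size. The second-order term in (1), the sharp constant for pair rules, and the corresponding limits for the reconstruction error are not determined here.
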